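\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Mlin}{\mathrm{MMSE}^{\mathrm{lin}}}
\newcommand{\Mub}{\mathrm{MMSE}^{\mathrm{ub}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Sparse Correlated Privacy Mechanisms for Distributed Mean Estimation:
The Exact Trade-off Between Seeds and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-round differentially private distributed mean estimation (DP-DME),
$n$ users upload noisy $d$-dimensional vectors, while up to $p$ of them drop
out and up to $c$ collude with the server. Vithana, Cadambe, Calmon and Jeong
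found the minimum mean squared error (MSE) of a correlated Gaussian mechanism in
which each user shares a seed with all $n-1$ others. They left open what can be
done with fewer seeds. We show that $\max\{3,c+2\}$ seeds per user attain their
MSE up to a factor $1+o(1)$, under the same privacy constraint, if
$(p+1)(c+1)=o(n)$ and $p(c+1)^2=o(d)$. With $c$ seeds, correlation gives no gain.
For unbiased estimates we determine the asymptotically exact minimum MSE with $k$
seeds per user, over all seed graphs and noise parameters. For fixed
$k\ge\max\{3,c+1\}$ and $p=o(n)$ it is $(1+\sqrt{\lambda p})^2$ times the central
Gaussian MSE, where $\lambda=k(k-1)/((k-c)(k-2))$. We also give formulas for
growing $k$ and for a constant fraction of dropouts. The converse extends to
biased decoders when $p\gg d$, to non-Gaussian noise, and, without collusion, to
every sparse covariance matrix.
\end{abstract}

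\section{Introduction}

Federated learning repeatedly asks a server to average vectors held by many
users. When the server is not trusted, three approaches provide differential
privacy (DP) for this task:
\begin{enumerate}
\item \emph{Local DP (LDP)} uses independent noise. It needs no coordination,
but its MSE is large.
\item \emph{Secure aggregation} \cite{secagg,secaggplus} gives the accuracy of a
trusted server, but spends extra rounds on dropouts.
\item \emph{Correlated Gaussian noise} \cite{gopa,decor,cordp} mostly cancels in
the average, and tolerates dropouts in one round.
\end{enumerate}

Vithana et al.\ \cite[Theorem 1]{cordp} optimized the third approach exactly, for
all dropout and collusion thresholds, when all pairs of users are equally
correlated. Their protocol, CorDP-DME, needs a key exchange between every pair of
users. They posed the trade-off between communication and MSE under sparse
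covariance as an open problem. This is the question we study:
\begin{center}
\emph{What is the smallest MSE when each user shares seeds with at most $k$
others?}
\end{center}
The symmetrization used for the converse in \cite{cordp} does not answer it,
since averaging a sparse covariance matrix over permutations makes it dense. We
instead construct linear attacks on an arbitrary seed graph. They show that no
graph of maximum degree $k$ asymptotically improves on a $k$-regular expander
that is locally a tree.

\subsection{Our Contributions}
\begin{itemize}
\item We attain the MSE of \cite[Theorem 1]{cordp}, up to $1+o(1)$, with
$\max\{3,c+2\}$ seeds per user in place of $n-1$, when $n$ and $d$ are large
relative to $p$ and $c$. For $c\ge1$ this is within one seed of the minimum
needed to improve on independent noise at all (Theorem~\ref{thm:few}).
\item We find the minimum unbiased MSE with $k$ seeds per user, including its
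leading constant (Theorem~\ref{thm:main}). For $c=0$ and $p=o(n)$, three seeds
lose at most a factor $2+o(1)$ against the complete graph.
\item We show that biased linear decoders do not improve on this trade-off when
$p\gg d$ (Theorem~\ref{thm:biased}).
\item We extend the converse to arbitrary noise distributions and, for $c=0$, to
all sparse covariance matrices (Theorem~\ref{thm:general}).
\end{itemize}

\subsection{Related Work}

\subsubsection{Correlated noise on sparse graphs}
Adding pairwise canceling noise and private noise on a graph is the mechanism of
GOPA \cite{gopa}, which uses $O(\log n)$ random neighbors per user. DECOR
\cite[Theorem 1]{decor} bounds its privacy loss by the algebraic connectivity of
the honest subgraph; Proposition~\ref{prop} is an application of that bound. The
work closest in aim is \cite{isit}, which proposes a way to generate correlated
noise under communication constraints and reports large savings at a small loss
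of accuracy. We were unable to consult its full text. We know of no earlier
matching converse over all seed graphs. IncA \cite{inca} reduces the effect of
dropouts through several iterations, and \cite{pathegama} shows that correlated
noise can attain the optimal central cost.

\subsubsection{Fault-tolerant aggregation}
Two ingredients of Theorem~\ref{thm:few} have precedents. Harary graphs are used
for sparse masking in \cite{secaggplus}. Discarding a block of users that
contains a dropout goes back at least to Chan, Shi and Song \cite{chan}.

\subsubsection{Extremal networks}
The resistance $(k-1)/(k(k-2))$ of the $k$-regular tree is classical. Johnson and
Walters \cite{resistor} use it as a benchmark for sparse networks of unit
resistors. Test vectors that decay geometrically with distance come from the
proof of the Alon--Boppana bound \cite{nilli}. Our converse must also handle
colluders and correlations of any size and sign. It does so by choosing the decay
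on each edge through a fixed-point argument.

\section{Problem Formulation}

We use the model of \cite{cordp}. User $i\in[n]$ holds $\mathbf x_i$ in the unit
ball of $\mathbb R^d$ and uploads $M(\mathbf x_i)=\mathbf x_i+\mathbf Z_i$. A set
$U$ of at least $t=n-p$ users responds. A set $C$ of at most $c<t$ users reveals
all its inputs and randomness to the server.

\begin{definition}[$k$-seed mechanism]
A $k$-seed mechanism has a public simple graph $G$ on $[n]$ of maximum degree at
most $k$, a number $b_i\ge0$ for each user, and a positive semidefinite
$2\times2$ matrix $\Sigma_e$ for each edge. User $i$ privately draws
$\mathbf N_i\sim\mathcal N(0,b_iI_d)$. The endpoints of $e=\{i,j\}$ both derive
$(\mathbf Z_{i,e},\mathbf Z_{j,e})\sim\mathcal N(0,\Sigma_e\otimes I_d)$ from
their seed. All draws are independent, and
$\mathbf Z_i=\mathbf N_i+\sum_{e\ni i}\mathbf Z_{i,e}$.
\end{definition}

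We call the singletons and edges \emph{blocks}, and put $\Sigma_{\{i\}}=b_i$.
Viewing each $\Sigma_\beta$ as an $n\times n$ matrix, let
\[
\Sigma=\sum_\beta\Sigma_\beta,\qquad
\Sigma^C=\sum_{\beta\cap C=\emptyset}\Sigma_\beta .
\]

\begin{definition}[Privacy, as in \cite{cordp}]\label{def:dp}
Let $\mathcal G_i$ consist of the uploads of all users other than $i$ and
everything known to $C$. A mechanism is private if, for all $|C|\le c$, all
$i\notin C$, all inputs and all Borel sets $\mathcal A$,
\[
\mathbb P(M(\mathbf x_i)\in\mathcal A\mid\mathcal G_i)\le
e^\epsilon\,\mathbb P(M(\mathbf x_i')\in\mathcal A\mid\mathcal G_i)+\delta .
\]
\end{definition}

We fix $\epsilon>0$ and $\delta\in(0,1)$. Let $\sigma^2=\sigma^2_{\epsilon,\delta}$
be the least variance at which the Gaussian mechanism with sensitivity $2$ is
$(\epsilon,\delta)$-DP \cite[Theorem 8]{balle}.

The server estimates $|U|^{-1}\sum_{i\in U}\mathbf x_i$ by
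$|U|^{-1}\sum_{i\in U}\alpha_iM(\mathbf x_i)$. With $\alpha_i=0$ outside $U$, its
MSE for the worst inputs is
\begin{equation}\label{eq:mse}
\frac1{|U|^2}\Big(\|\one_U-\alpha\|_1^2+d\,\alpha^T\Sigma\alpha\Big).
\end{equation}

\begin{definition}[Minimum MSE]
$\Mlin_k$ is the infimum over private $k$-seed mechanisms of
$\max_{|U|\ge t}\min_\alpha$ of \eqref{eq:mse}. $\Mub_k$ is defined in the same
way with the unbiased decoder $\alpha=\one_U$.
\end{definition}

CorDP-DME uses $k=n-1$. As shown in Appendix~\ref{app:basic}, the optimal MSEs in
Theorems 1 and 2 of \cite{cordp} equal $B_0/(1+B_0)$ and $B_0$, respectively,
where
\begin{equation}\label{eq:B0}
B_0=\frac{d\sigma^2}{t}\left(\frac{\sqrt{t-c}+\sqrt{p(n-c-1)}}{n-c}\right)^2 .
\end{equation}

\section{Sparse Correlated Noise: An Electrical Interpretation}

By weighting the uploads with a vector $g$, the server can observe
$g(i)\mathbf x_i$ in noise of variance $g^T\Sigma^Cg$ per coordinate. We call this
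quantity the \emph{energy} of $g$. Such attacks determine privacy.

\begin{lemma}[Privacy condition]\label{lem:priv}
A $k$-seed mechanism is private if and only if $g^T\Sigma^Cg\ge\sigma^2g(i)^2$
for all $g\in\mathbb R^n$, $|C|\le c$ and $i\notin C$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The rest of this section is intuition.
Suppose each edge carries canceling noise of variance $a$, and view it as a wire
of conductance $a$. Privacy asks that every honest user have conductance at least
$\sigma^2$ to the distant part of the network. A branch of the $k$-regular tree
has conductance $a(k-2)/(k-1)$, and colluders can cut $c$ branches. So we need
$(k-c)a(k-2)/(k-1)\ge\sigma^2$. A dropout leaves uncanceled noise of variance
$ka$, which is then at least $\lambda\sigma^2$, where
\begin{equation}\label{eq:lambda}
\lambda=\frac{k(k-1)}{(k-c)(k-2)} .
\end{equation}

A biased decoder can avoid the factor $\lambda$. If $m$ users are joined by very
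strong wires, they act as one vertex of degree $m$, although each holds few
seeds. A dropout forces the server to discard its whole cluster. The resulting
bias does not grow with $d$, whereas the noise does.

\section{Proposed Approach: Sparse Seed Graphs}

\subsection{Noise Generation}
In all our constructions, one endpoint of an edge adds the shared noise and the
other subtracts it. Every user also adds private noise of variance $b$. The
\emph{uniform} construction gives each edge of a regular expander variance $a$,
so that $\Sigma=bI+aL_G$, where $L_G$ is the Laplacian. The \emph{clustered}
construction uses a large variance inside clusters and variance $a$ between
them. Both have the same single online round as CorDP-DME.

\subsection{Main Results}

\begin{theorem}[The MSE of CorDP-DME with few seeds]\label{thm:few}
Let $n\to\infty$ with $(p+1)(c+1)=o(n)$ and $p(c+1)^2=o(d)$. For
$k=\max\{3,c+2\}$,
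\[
\Mlin_k\le(1+o(1))\frac{B_0}{1+B_0}.
\]
In contrast, for all parameters and all $k\le c$, $\Mlin_k=\Mlin_0$, the MSE of
independent Gaussian noise.
\end{theorem}

The proof is in Appendix~\ref{app:few}. To state the trade-off for general $k$,
let $k\ge\max\{3,c+1\}$ and $\theta\ge0$, and put $\omega=k\theta/(k-c)$. For
$\omega\le1$ define
\begin{equation}\label{eq:psi}
\rho=\begin{cases}
\dfrac1{k-1}, & \omega\le\dfrac{(k-2)^2}{k^2-2k+2-c},\\[3mm]
\dfrac{1-\omega}{1+\sqrt{\omega(2-c+(c-1)\omega)}}, & \text{otherwise},
\end{cases}
\qquad
\psi(\theta)=\omega\,\frac{1-(k-1)\rho^2}{(1-\rho)^2}.
\end{equation}
For $\omega>1$ put $\rho=0$ and $\psi(\theta)=1$.

\begin{theorem}[Exact trade-off]\label{thm:main}
Let $n\to\infty$ through even values, with $c=o(n)$ and
$\max\{3,c+1\}\le k\le n-1$. Then
\begin{equation}\label{eq:main}
\Mub_k=(1+o(1))\,\frac{d\sigma^2}{t}\left(\sqrt{\psi(\theta)}+\frac1{\sqrt n}\right)^2
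\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $p\le n/(k+1)$, with $\theta=p/t$;
\item[(b)] $p=o(n)$ or $(k-c)/\sqrt k\to\infty$, with $\theta=p/(n-1)$;
\item[(c)] any $p$, with $\theta=p/(n-1)$, if the maximum over $U$ is replaced by
the average over sets of size $t$.
\end{itemize}
The lower bound holds with the factor $1-O(n^{-1/2}\log n)$, uniformly in the
other parameters. It needs neither $c=o(n)$ nor even $n$, and with
$\theta=p/(n-1)$ it holds for every $p$.
\end{theorem}

The proof is in Appendices~\ref{app:conv} and~\ref{app:ach}. For small $\theta$
we have $\psi(\theta)=\lambda\theta$, which gives the following special case.

\begin{corollary}[Constant number of seeds]\label{cor}
For fixed $c$ and $k\ge\max\{3,c+1\}$, even $n\to\infty$, and $p=o(n)$,
\[
\Mub_k=(1+o(1))\frac{d\sigma^2}{n^2}\big(1+\sqrt{\lambda p}\big)^2,
\qquad
B_0=(1+o(1))\frac{d\sigma^2}{n^2}\big(1+\sqrt p\big)^2 .
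\]
\end{corollary}

The next result solves the biased problem of \cite[Theorem 1]{cordp} under a seed
constraint when dropouts outnumber dimensions. It also shows that
Theorem~\ref{thm:few} needs a condition on $d$.

\begin{theorem}[Biased estimates with many dropouts]\label{thm:biased}
Fix $c$ and $k\ge\max\{3,c+1\}$. If $n$ is even, $p\le n/(k+1)$ and
$p/d\to\infty$, then
\[
\Mlin_k=(1+o(1))\,\frac{d\sigma^2}{t}\,\psi(p/t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:biased}. We next remove the Gaussian
assumption. Let $v_d$ be the infimum of $\E\|\mathbf Z\|^2/d$ over all
$\mathbf Z$ for which $\mathbf x\mapsto\mathbf x+\mathbf Z$ is
$(\epsilon,\delta)$-DP on the unit ball.

\begin{theorem}[Converse for general noise]\label{thm:general}
The lower bound of Theorem~\ref{thm:main}, with $v_d$ in place of $\sigma^2$,
holds for centered, square-integrable, data-independent noise satisfying
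Definition~\ref{def:dp} in either of these settings:
\begin{itemize}
\item[(i)] each $\mathbf Z_i$ is any function of private randomness and at most
$k$ pairwise seeds, all mutually independent;
\item[(ii)] $c=0$, and for each $i$ there are at most $k$ users $j\ne i$ with
$\E[\mathbf Z_i^T\mathbf Z_j]\ne0$.
\end{itemize}
In (ii), $\sigma^2$ can be kept if the noise is $\mathcal N(0,\Sigma\otimes I_d)$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Wei, Bienstock and Polychroniadou
\cite[Theorem 3.1]{wei} give a threshold $\delta_\star(\epsilon)>0$ with the
following property: for $\delta'\le\delta_\star$, noise of second moment
$d\sigma^2_{\epsilon,\delta'}$ cannot be $(\epsilon,\delta)$-DP for a fixed
$\delta<\delta'$ once $d$ is large. Letting $\delta'\downarrow\delta$ shows that
$v_d\to\sigma^2$ for $\delta<\delta_\star$. In that range, \eqref{eq:main} is
therefore also the optimum over these non-Gaussian classes as $d\to\infty$.

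Finally, we record a bound for finite $n$, proved in Appendix~\ref{app:basic}.

\begin{proposition}[Finite $n$]\label{prop}
Let $G$ be $k$-regular with adjacency eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$. Suppose that $h=n-c\ge2$, that
$\Delta=k-c-\lambda_2>0$, and that $\kappa=p(k-\lambda_n)/(n\Delta)\le1-1/h$. Then
\[
\Mub_k\le\frac{d\sigma^2}{t}\left(\sqrt{(1-\kappa)/h}+\sqrt{\kappa(1-1/h)}\right)^2 .
\]
For the complete graph, the right side is $B_0$.
\end{proposition}

\subsection{Example}
Table~\ref{tab} lists $\lambda$, which by Corollary~\ref{cor} is the limit of
$\Mub_k/B_0$ for $1\ll p\ll n$. For instance, with two colluders, $22$ seeds per
user cost $15.5\%$ in unbiased MSE, and no choice of graph or variances costs
less. If also $p\ll d$, four seeds and a biased decoder cost nothing
asymptotically.

\begin{table}[h]
\centering
\caption{Limiting ratio of the best unbiased $k$-seed MSE to that of CorDP-DME.}
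\label{tab}
\begin{tabular}{lcccccc}
\toprule
 & $k=3$ & $k=4$ & $k=6$ & $k=12$ & $k=22$ & $k=52$\\
\midrule
$c=0$ & 2 & 1.5 & 1.25 & 1.1 & 1.05 & 1.02\\
$c=2$ & 6 & 3 & 1.875 & 1.32 & 1.155 & 1.061\\
$c=5$ & $\infty$ & $\infty$ & 7.5 & 1.886 & 1.359 & 1.129\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Limitations}

The number of seeds a user needs for single-round DP-DME is governed by $c$ and
need not grow with $n$. We determined the cost in accuracy of a seed budget for
unbiased estimates. For biased estimates with fixed $c$ and fixed
$k\ge\max\{3,c+2\}$, and with $p=o(n)$, the cost disappears when $p\ll d$ and
remains in full when $p\gg d$.

Our matching bounds are asymptotic and assume $c=o(n)$. They concern additive
noise, linear decoders and colluders who may depend on the graph. We do not
determine the biased optimum for $p$ of order $d$, or whether $c+1$ seeds suffice
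in Theorem~\ref{thm:few}. For worst-case dropouts, the exact constant also remains
open when $p=\Theta(n)$, $p>n/(k+1)$ and $k-c=O(\sqrt k)$ hold together.

\appendices

\section{Proofs of Lemma~\ref{lem:priv} and Proposition~\ref{prop}}\label{app:basic}

\emph{Proof of Lemma~\ref{lem:priv}.}
After subtracting the terms known to $C$, the honest uploads are Gaussian, with
covariance given by $\Sigma^C\otimes I_d$, and independent of the colluders'
randomness. Given the others, upload $i$ is Gaussian. Its mean is $\mathbf x_i$
plus a term that does not depend on $\mathbf x_i$. Its variance per coordinate is
the least-squares residual $\min\{g^T\Sigma^Cg:g(i)=1\}$. Definition~\ref{def:dp}
holds exactly when this is at least $\sigma^2$. \done

From now on we measure variances in units of $\sigma^2$ and write $d$ for
$d\sigma^2$, so that $\sigma=1$. For a coalition $C$, let $H=G-C$.

\emph{Proof of Proposition~\ref{prop}.}
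Take $\Sigma=bI+aL_G$. Enlarging $C$ decreases $\Sigma^C$, so assume $|C|=c$. The
graph $H$ has minimum degree at least $k-c$. By interlacing, its second adjacency
eigenvalue is at most $\lambda_2$. Hence the second smallest eigenvalue of $L_H$
is at least $\Delta$. With $y=b+a\Delta$, every diagonal entry of
$(bI+aL_H)^{-1}$ is at most the left side of
\begin{equation}\label{eq:spec}
\frac1{hb}+\frac{1-1/h}{y}\le1 .
\end{equation}
So \eqref{eq:spec} implies privacy.

At most $(k-\lambda_n)|U|(n-|U|)/n$ edges leave $U$. The MSE is thus at most
$(d/t)((1-\kappa)b+\kappa y)$. By Cauchy--Schwarz, the minimum of this expression
under \eqref{eq:spec} is the stated bound. It is attained at
$y^2/b^2=(h-1)(1-\kappa)/\kappa\ge1$, so $a\ge0$. For $\kappa=0$ let $a\to\infty$.

For the complete graph, $\Delta=h$ and $\kappa=p/h$, and both the privacy
condition and the MSE are exact. This is the optimization solved in
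\cite[Theorems 1 and 2]{cordp}, and its value is $B_0$. The optimal decoder of
\cite[Proposition 1]{cordp} turns it into $B_0/(1+B_0)$. \done

\section{Proof of Theorem~\ref{thm:few}}\label{app:few}

If $k\le c$, apply Lemma~\ref{lem:priv} with $C$ the neighborhood of $i$ and $g$
the indicator of $i$. This gives $b_i\ge1$, so $\Sigma\succeq I$. By
\eqref{eq:mse}, independent noise is optimal.

For the upper bound we use two known facts.
\begin{itemize}
\item For $r\ge2$, on any number of vertices greater than $r$ there is an
$r$-connected graph with all degrees $r$, except for at most one vertex of degree
$r+1$ \cite{harary}.
\item For $m\ge3$ and even $q\ge4$, there is an $m$-regular bipartite multigraph
on $q$ vertices whose second eigenvalue is at most $2\sqrt{m-1}$ \cite{mss}.
\end{itemize}

\emph{Construction.}
Choose an integer $m$ with $m/(c+1)\to\infty$, $(p+1)m=o(n)$ and $pm^2=o(d)$. Let
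$q$ be the largest even integer at most $n/(m+1)$. Then $qm=(1-o(1))n$, and we can
split the users into $q$ clusters with sizes in $[m+1,2m]$.

Inside each cluster place a graph from the first fact with $r=k-1$, and give its
edges variance $a'$. In each cluster choose $m$ users of degree $k-1$. Join the
clusters according to the multigraph from the second fact, using each chosen user
once, and give these edges variance $a$. Every user has degree at most $k$.

\emph{Privacy.}
Since $k-1>c$, the honest part of each cluster is connected. Fix $a,b>0$ and let
$a'\to\infty$. By compactness, $\min\{g^T\Sigma^Cg:g(i)=1\}$ increases to the
minimum over those $g$ that are constant on the honest part of each cluster. Let
$y\in\mathbb R^q$ list these constants and let $\bar y$ be their mean.

The coalition removes at most $c$ edges between clusters. The Laplacian of these
edges has norm at most $2c$ and annihilates $\one$. With $\Delta=m-2\sqrt m-2c$,
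\[
g^T\Sigma^Cg\ge q(m-c)b\,\bar y^2+a\Delta\|y-\bar y\one\|^2
\ge\left(\frac1{q(m-c)b}+\frac1{a\Delta}\right)^{-1}g(i)^2 .
\]
For $p\ge1$, we can make the last coefficient exceed $1$ with
$nb=(1+o(1))(1+\sqrt p)$ and $ma=(1+o(1))(1+1/\sqrt p)$. For $p=0$, take
$nb=1+o(1)$ and $a$ large. There are finitely many pairs $(C,i)$, so some finite
$a'$ gives privacy.

\emph{Accuracy.}
Let $U'$ be the union of the clusters without a dropout. Use $\alpha=z\one_{U'}$
with $z=1/(1+B_0)$. We have $|U\setminus U'|\le2pm$ and
\[
\one_{U'}^T\Sigma\one_{U'}\le nb+pma=(1+o(1))(1+\sqrt p)^2 .
\]
Also $B_0=(1+o(1))d(1+\sqrt p)^2/t^2$. By \eqref{eq:mse},
\[
\sqrt{\mathrm{MSE}}\le\sqrt{(1-z+2pm/t)^2+(1+o(1))z^2B_0}
\le(1+o(1))\sqrt{\frac{B_0}{1+B_0}}+\frac{2pm}t .
\]
The choice of $m$ gives $(pm/t)^2=o(\min\{1,B_0\})$, so the last term is
negligible. \done

\section{Proof of Theorem~\ref{thm:main}: Converse}\label{app:conv}

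The proof has three steps: averaging over dropouts, constructing attacks, and
summing the resulting privacy inequalities.

We first record some properties of \eqref{eq:psi}. On $[0,1/(k-1)]$, the function
$(1-r)^2/(1-(c-1)r^2)$ is decreasing and $(1-(k-1)r^2)/(1-r)^2$ is increasing. For
$\omega\le1$, $\rho$ is the largest number in this interval with
\begin{equation}\label{eq:rho}
\omega\big(1-(c-1)\rho^2\big)\le(1-\rho)^2 ,
\end{equation}
and equality holds unless $\rho=1/(k-1)$. It follows that $\psi(\theta)/\theta$ is
nonincreasing and that $\min\{\omega,1\}\le\psi\le2\omega$. Put
\[
\phi=1-\frac ck,\qquad A=\frac1{1-(k-1)\rho^2},\qquad N_0=1+(k-c)\rho^2A .
\]
Then $\omega=\theta/\phi$, $\rho\le1/2$, $A-1\le\rho A$, $N_0\le5/2$, and
\begin{equation}\label{eq:N0}
N_0=\big(1-(c-1)\rho^2\big)A=1-\phi+\phi(1+\rho^2)A .
\end{equation}

\subsection{Averaging over Dropouts}
For $\theta\in[0,1]$, define
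$\mathcal E_\theta(\Sigma)=\theta\tr\Sigma+(1-\theta)\one^T\Sigma\one$. Suppose a
random set $U$ of size $t$ contains each user with probability $t/n$ and each edge
with probability $(1-\theta)t/n$. Then
\begin{equation}\label{eq:avg}
\E\big[\one_U^T\Sigma\one_U\big]=\frac tn\,\mathcal E_\theta(\Sigma).
\end{equation}
A uniform $U$ has $\theta=p/(n-1)$.

If $p\le n/(k+1)$, we can also obtain $\theta=p/t$. By the Hajnal--Szemer\'edi
theorem \cite{hs}, $G$ has a proper $(k+1)$-coloring whose class sizes differ by at
most one. Each class has at least $p$ users. Choose a class with probability
proportional to its size, and drop a uniform $p$-subset of it. Each user drops
with probability $p/n$, and no two neighbors drop together. So each edge survives
with probability $1-2p/n=(1-p/t)t/n$.

By \eqref{eq:mse} and \eqref{eq:avg}, it suffices to prove for every
$\theta\in[0,1]$ that
\begin{equation}\label{eq:goal}
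\mathcal E_\theta(\Sigma)\ge\big(1-O(n^{-1/2}\log n)\big)\,n\big(\sqrt{\psi(\theta)}+n^{-1/2}\big)^2 .
\end{equation}

\subsection{The Attacks}
For each user $\ell$, pad its neighborhood with dummies to size $k$ and choose a
uniform $c$-subset. Let $C_\ell$ be the real users chosen. Each neighbor of $\ell$
avoids $C_\ell$ with probability exactly $\phi$.

Give each edge a number $r_e\in[\rho^2,\rho]$, and let the weight of a simple path
be the product of the numbers on its edges. Let $g_\ell(i)$ be the largest weight
of a path from $\ell$ to $i$ in $G-C_\ell$, or $0$ if there is none. Thus
$g_\ell(\ell)=1$ and $0\le g_\ell(i)\le\rho^{\mathrm{dist}(\ell,i)}$. For
$e=\{i,j\}$, let $\chi_{\ell,e}$ be the indicator of $e\cap C_\ell=\emptyset$, and
set
\[
\Gamma_e=\sum_\ell\E\left[\chi_{\ell,e}
\begin{pmatrix}g_\ell(i)\\g_\ell(j)\end{pmatrix}
\begin{pmatrix}g_\ell(i)\\g_\ell(j)\end{pmatrix}^{T}\right],
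\qquad
\Gamma_*=\phi A\begin{pmatrix}1+\rho^2&2\rho\\2\rho&1+\rho^2\end{pmatrix}.
\]

\begin{lemma}[Comparison with the tree]\label{lem:tree}
The numbers $r_e$ can be chosen so that $\Gamma_e\preceq\Gamma_*$ for every edge.
For any choice, and with $\mu=2+\frac32\lceil2\log_2n\rceil$, every user $i$ and
edge $e\ni i$ satisfy
\[
\sum_\ell\E g_\ell(i)^2\le N_0,\qquad
\sum_\ell\E g_\ell(i)\le\mu,\qquad
\sum_\ell\E[\chi_{\ell,e}\,g_\ell(i)]\le\phi\mu .
\]
\end{lemma}

\emph{Proof.}
At most $k(k-1)^{s-1}$ paths of length $s\ge1$ end at $i$. Each has weight at most
$\rho^s$. A path starting at $\ell$ is available with probability at most $\phi$,
since its second vertex must avoid $C_\ell$. Summing squared weights gives the
bound $1+\phi k\rho^2A=N_0$.

Next, sum the weights of paths of length at most $S=\lceil2\log_2n\rceil$, and
bound the best longer path from each $\ell$ by $2^{-S}$. Since $\phi\ge1/n$,
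\[
\sum_{\ell\ne i}\E g_\ell(i)\le\tfrac32\phi S+1/n\le\phi(\mu-1).
\]
The term $\ell=i$ adds $1$ to the second sum in the lemma and $\phi$ to the third.

Now fix $e=\{i,j\}$ and write $D^e=\Gamma_*-\Gamma_e$. When $\chi_{\ell,e}=1$, let
$X_\ell$ be the best weight of a path in $G-C_\ell$ from $\ell$ to $i$ that avoids
$j$. Define $Y_\ell$ with $i$ and $j$ exchanged. Each is $0$ if there is no such
path or if $\chi_{\ell,e}=0$. At most $(k-1)^s$ paths of length $s$ end at $i$ and
avoid $j$, so
\begin{equation}\label{eq:X}
\E X_i^2=\phi,\qquad\sum_{\ell\ne i}\E X_\ell^2\le\phi(A-1),
\end{equation}
and likewise for $Y$. Every path between $i$ and $j$ other than $e$ has weight at
most $\rho^2\le r_e$. Hence, when $\chi_{\ell,e}=1$,
\begin{equation}\label{eq:max}
g_\ell(i)=\max\{X_\ell,r_eY_\ell\},\qquad g_\ell(j)=\max\{Y_\ell,r_eX_\ell\}.
\end{equation}
We draw three conclusions, each valid whatever the numbers on the other edges.

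(F1) \emph{The diagonal of $D^e$ is nonnegative.} This follows from \eqref{eq:X}
and $\chi_{\ell,e}\,g_\ell(i)^2\le X_\ell^2+\rho^2Y_\ell^2$.

(F2) \emph{If $r_e=\rho$, then $(x,-y)D^e(x,-y)^T\ge0$ for all $x,y\ge0$.} We claim
that
\[
\chi_{\ell,e}\big(xg_\ell(i)-yg_\ell(j)\big)^2\le(x-\rho y)^2X_\ell^2+(\rho x-y)^2Y_\ell^2 .
\]
Assume $\chi_{\ell,e}=1$ and, by symmetry, $xg_\ell(i)-yg_\ell(j)\ge0$. If
$g_\ell(i)=X_\ell$, then $g_\ell(j)\ge\rho X_\ell$, and the difference is at most
$(x-\rho y)X_\ell$. Otherwise $g_\ell(i)=\rho Y_\ell$ and $g_\ell(j)\ge Y_\ell$, and
it is at most $(\rho x-y)Y_\ell$. This proves the claim. By \eqref{eq:X}, the
expected right sides sum to at most $(x,-y)\Gamma_*(x,-y)^T$.

(F3) \emph{If $r_e=\rho^2$, then $D^e_{ij}\ge0$.} The terms $\ell=i$ and $\ell=j$
each contribute $\phi\rho^2$ to $(\Gamma_e)_{ij}$. For other $\ell$,
\eqref{eq:max} and $r_e\le1/2$ give
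$\chi_{\ell,e}\,g_\ell(i)g_\ell(j)\le(X_\ell^2+Y_\ell^2)/2$. Hence
$(\Gamma_e)_{ij}\le\phi(2\rho^2+A-1)\le2\phi\rho A$.

Consider the map that replaces every $r_e$ by the point of $[\rho^2,\rho]$ nearest
to $r_e+D^e_{ij}$. It is a continuous map of a cube to itself, so by Brouwer's
theorem it has a fixed point. There, $D^e_{ij}<0$ would force $r_e=\rho^2$,
contradicting (F3). If $D^e_{ij}=0$, then $D^e\succeq0$ by (F1). If $D^e_{ij}>0$,
then $r_e=\rho$. In this case the form $D^e$ is nonnegative on vectors with entries
of opposite signs by (F2), and on the others because its entries are nonnegative.
So $D^e\succeq0$ for every edge. \done

\subsection{Summing the Privacy Inequalities}
Let $R=\one^T\Sigma\one$. If $\theta=0$, Lemma~\ref{lem:priv} with $g=\one$ gives
$R\ge1$, which proves \eqref{eq:goal}. Let $\theta>0$ and $N=1/\psi(\theta)$. By
Lemma~\ref{lem:tree},
\begin{equation}\label{eq:P}
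\sum_\ell\E\big[g_\ell^T\Sigma^{C_\ell}g_\ell\big]\le
P:=N_0\sum_ib_i+\phi A\sum_e\Big((1-\rho)^2\tr\Sigma_e+2\rho\,\one^T\Sigma_e\one\Big).
\end{equation}
We claim that
\begin{equation}\label{eq:PE}
N\ge N_0\qquad\text{and}\qquad P+(N-N_0)R\le N\,\mathcal E_\theta(\Sigma).
\end{equation}
If $\omega>1$, then $\rho=0$, $N=N_0=1$ and $\theta>\phi$, so both are immediate.
If $\omega\le1$, the first follows from \eqref{eq:rho} and \eqref{eq:N0}. For the
second, compare coefficients. That of $b_i$ is $N$ on both sides. That of
$\tr\Sigma_e$ is $\phi A(1-\rho)^2=N\theta$ on both sides. By \eqref{eq:N0}, that of
$\one^T\Sigma_e\one\ge0$ on the left is $N(1-\theta)-(1-\phi)\le N(1-\theta)$.

Now apply Lemma~\ref{lem:priv} to $g_\ell+\tau\one$, with coalition $C_\ell$ and
user $\ell$, where $\tau=\sqrt{(N-N_0)/n}$. Taking expectations and summing gives
\[
n(1+\tau)^2\le P+n\tau^2R+2\tau\sum_\beta m_\beta^T\Sigma_\beta\one ,
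\]
where $m_\beta$ is the restriction to $\beta$ of
$\sum_\ell\E[1\{\beta\cap C_\ell=\emptyset\}\,g_\ell]$. By Lemma~\ref{lem:tree} and
$(1-\rho)^2A\ge1/4$,
\[
\sum_\beta m_\beta^T\Sigma_\beta m_\beta\le\mu^2\Big(\sum_ib_i+2\phi^2\sum_e\tr\Sigma_e\Big)\le8\mu^2P .
\]
By Cauchy--Schwarz, the cross term is at most
$2\tau\mu\sqrt{8PR}\le\eta(P+n\tau^2R)$, where $\eta=\mu\sqrt{8/n}$. With
\eqref{eq:PE}, this yields
\[
\mathcal E_\theta(\Sigma)\ge\frac{n\psi(1+\tau)^2}{1+\eta}.
\]
Finally,
\begin{equation}\label{eq:pole}
\sqrt\psi\,(1+\tau)=\sqrt\psi+\sqrt{\frac{1-N_0\psi}n}
\ge\Big(1-\sqrt{N_0/n}\Big)\sqrt\psi+\frac1{\sqrt n},
\end{equation}
which proves \eqref{eq:goal}. \done

\section{Proof of Theorem~\ref{thm:main}: Achievability}\label{app:ach}

We use $\Sigma=bI+aL_G$ with $G$ $k$-regular. At most $k(n-|U|)$ edges leave $U$,
so the worst-case MSE is at most $(d/t)(b+\theta ka)$ with $\theta=p/t$. The
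average over sets of size $t$ equals the same expression with $\theta=p/(n-1)$. We
show that, for any $\theta$, privacy is possible with
\begin{equation}\label{eq:ach}
b+\theta ka\le(1+o(1))\big(\sqrt{\psi(\theta)}+n^{-1/2}\big)^2 .
\end{equation}
This gives (a) and (c). It also gives (b) for $p=o(n)$, since
$\psi(\theta)/\theta$ is nonincreasing.

If $\omega\ge1$, take $a=0$ and $b=1$. If $\theta=0$, use the parameters for
$\theta=n^{-3}$, for which $\psi=o(1/n)$. So assume $0<\omega<1$. By passing to
subsequences, we may assume that either $k$ and $c$ are fixed or $k\to\infty$.

\subsection{Fixed $k$}
For $k\ge3$ there is $\zeta>0$ such that, with probability tending to one, a random
$k$-regular graph has at least $\zeta|S|$ edges leaving every set $S$ with
$|S|\le n/2$ \cite{bol88}. The probability that its girth exceeds any fixed number
tends to a positive limit \cite{bol80}. We can therefore choose $G$ with this
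expansion and with girth at least $2T+2$, where $T\to\infty$. The ball of radius
$T$ around an honest user is a tree, and at least $k-c$ of its branches contain no
colluder.

The graph $H$ also has expansion bounded below. Consider a nonempty set $S$ of at
most half its vertices. If $|S|\ge2ck/\zeta$, at least $\zeta|S|/2$ edges of $H$
leave $S$. Otherwise $|S|$ is bounded, and at least one edge leaves $S$, because a
path of length $T$ in $H$ starts at each of its vertices. By Cheeger's inequality
\cite{mohar}, the spectral gap of $L_H$ is at least the squared expansion divided
by $2k$. So $\|f\|^2=O(f^TL_Hf)$ for every $f$ with mean zero on $H$, uniformly in
$C$.

Define
\[
w=\frac\rho{1-(c-1)\rho},\qquad a_0=\frac w{1-\rho},\qquad
b_0=1-(k-c)w=\frac{1-(k-1)\rho}{1-(c-1)\rho}\ge0 .
\]
Then $b_0+\theta ka_0=\psi$. Indeed, if $\rho=1/(k-1)$, both sides equal
$\omega(k-1)/(k-2)$. Otherwise equality holds in \eqref{eq:rho}, and both equal
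$(1-(k-1)\rho^2)/(1-(c-1)\rho^2)$.

We also have $b_0+(k-1)w=w/\rho$. So for a parent $x$ and a child $y$,
Cauchy--Schwarz gives
\[
w f(x)^2\le a_0\big(f(x)-f(y)\big)^2+\big(b_0+(k-1)w\big)f(y)^2 .
\]
Fix an honest user $i$ and $k-c$ of its branches without colluders. At some depth
$s\in\{1,\dots,T\}$, the sum of $f^2$ over these branches is at most $\|f\|^2/T$.
Sum the inequality over their edges down to depth $s$. The terms $(k-1)wf(y)^2$
cancel at the internal vertices. Add $b_0f(i)^2$ to both sides and use $w\le a_0$.
For $f$ of mean zero we obtain
\[
f(i)^2\le b_0\|f\|^2+a_0f^TL_Hf+\frac{ka_0}{T}\|f\|^2
\le(1+o(1))\big(b_0\|f\|^2+a_0f^TL_Hf\big).
\]

Let $\xi=1+(n\psi)^{-1/2}$ and $\xi'=1+(n\psi)^{1/2}$, so that $1/\xi+1/\xi'=1$.
Take $a=\xi a_0$ and $b=\xi b_0+\xi'/n$. Write a vector on $H$ as
$g=\bar g\one+f$, with $f$ of mean zero. Then
\[
g^T\Sigma^Cg\ge(1-o(1))\big(\xi'\bar g^2+\xi f(i)^2\big)\ge(1-o(1))g(i)^2 .
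\]
Multiplying $a$ and $b$ by $1+o(1)$ gives privacy. Since
$\xi\psi+\xi'/n=(\sqrt\psi+n^{-1/2})^2$, \eqref{eq:ach} follows.

\subsection{Growing $k$}
Replacing $k$ by $\min\{k,\lceil\sqrt{n(c+1)}\rceil\}$ changes $\omega$ by a factor
$1+o(1)$. So assume $k=o(n)$. As $\psi\ge\min\{\omega,1\}$, it is enough to achieve
$b+\theta ka\le(1+o(1))(\sqrt\omega+n^{-1/2})^2$.

We use the following fact \cite{cgj,ty}. For all large $\nu$ and all
$3\le r\le\nu/2$ with $\nu r$ even, some $r$-regular graph on $\nu$ vertices has
all eigenvalues but the largest bounded in absolute value by $O(\sqrt r)$. Take
such a graph with $\nu=n/2$ and $r=2\lfloor k/2\rfloor$. Add the identity to its
adjacency matrix if $k$ is odd. Use the result as the biadjacency matrix of $G$.
Then $G$ is bipartite and $k$-regular, and all its eigenvalues except the two
trivial ones $\pm k$ are $O(\sqrt k)$.

Call a user \emph{exposed} if it has more than $k/2$ neighbors in $C$. The vector
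counting neighbors in $C$ is the adjacency matrix applied to $\one_C$. Its
component in the two trivial eigenspaces has entries at most $2kc/n=o(k)$. The
remainder has squared norm $O(kc)=O(k^2)$. So only $O(1)$ users are exposed.

Remove them from $H$ to obtain $H'$. This graph has $(1-o(1))n$ vertices and
minimum degree at least $k/2-O(1)$. As in Appendix~\ref{app:basic}, the spectral
gap of $L_{H'}$ is at least $k/2-O(\sqrt k)$.

Every honest user $i$ has at least $k-c$ neighbors in $H'$. This is clear if no
neighbor is exposed. If a neighbor is exposed, its more than $k/2$ colluding
neighbors are not adjacent to $i$, because $G$ is bipartite. Then $i$ has at least
$k-(c-k/2)-O(1)\ge k-c$ neighbors in $H'$.

Let $J$ consist of $k-c$ such neighbors, and let $\bar g$ be the mean of $g$ on
$H'$. The triangle inequality and the spectral gap give
\[
\sqrt{k-c}\,|g(i)-\bar g|\le
\Big(\sum_{j\in J}(g(i)-g(j))^2\Big)^{1/2}+\Big(\sum_{j\in J}(g(j)-\bar g)^2\Big)^{1/2}
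\le(1+o(1))\sqrt{g^TL_Hg}.
\]
Hence $g^T\Sigma^Cg\ge(1-o(1))\big(nb\,\bar g^2+(k-c)a\,(g(i)-\bar g)^2\big)$. Take
$nb=1+(n\omega)^{1/2}$ and $(k-c)a=1+(n\omega)^{-1/2}$, and rescale by $1+o(1)$ as
before. This proves \eqref{eq:ach}.

It remains to treat (b) when $(k-c)/\sqrt k\to\infty$, a condition preserved by
the reduction to $k=o(n)$. Use a graph from the fact above with $\nu=n$ and $r=k$.
In Proposition~\ref{prop} it has $\kappa=(1+o(1))\omega$, where $\theta=p/(n-1)$.
If $\kappa\le1-1/h$, the proposition gives the upper bound in \eqref{eq:main}.
Otherwise $\psi\ge1-o(1)$, and independent noise gives it. \done

\section{Proof of Theorem~\ref{thm:biased}}\label{app:biased}

Here $\theta=p/t\le1/k$, so $\omega\le1$ and $t\psi=\Theta(p)\to\infty$. The upper
bound follows from Theorem~\ref{thm:main}(a). For the lower bound, consider a
private mechanism and decoders with worst-case MSE $V$. We may assume
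$t^2V/d=O(p)$.

Let $W=(p/d)^{1/4}\to\infty$ and $\nu=2(k+1)dW$, so that $\nu^2=o(dp)$. For $|U|=t$
write $\alpha=\one_U-f$. We have $\|f\|_1^2\ge2\nu\|f\|_1-\nu^2$, and each user lies
in at most $k+1$ blocks. So \eqref{eq:mse} gives
\begin{equation}\label{eq:blocks}
t^2V/d+o(p)\ge\sum_\beta\Big(\alpha^T\Sigma_\beta\alpha+4W\sum_{i\in\beta}|f_i|\Big).
\end{equation}
Draw $U$ from the coloring distribution of Appendix~\ref{app:conv}. Call a block
\emph{light} if its trace is at most $W$, and \emph{heavy} otherwise.

For a light block, the entries of $\Sigma_\beta\one_U$ have absolute value at most
$2W$. Expanding the quadratic form shows that its term in \eqref{eq:blocks} is at
least $\one_U^T\Sigma_\beta\one_U$.

A heavy block has a diagonal entry above $W/2$, say at user $i$. With probability
at least $p/n$, user $i$ is the only responder in the block. Its term is then at
least $W\alpha_i^2/2+4W|1-\alpha_i|\ge W/2$, and it is always nonnegative.

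Let $\Sigma_0$ be the sum of the light blocks, and let $n_1$ be the number of heavy
blocks. Taking expectations,
\begin{equation}\label{eq:light}
t^2V/d+o(p)\ge\frac tn\,\mathcal E_\theta(\Sigma_0)+\frac{pW}{2n}\,n_1 .
\end{equation}
In particular, $n_1=o(n)$ and $\tr\Sigma_0=O(n)$.

Fix an integer $s$. Let $\tilde g_\ell$ agree with the vector $g_\ell$ of
Lemma~\ref{lem:tree} within distance $s$ of $\ell$, and vanish elsewhere. For all
but $o(n)$ users $\ell$, no heavy block meets this ball. For these users,
Lemma~\ref{lem:priv} gives $\tilde g_\ell^T\Sigma_0^{C_\ell}\tilde g_\ell\ge1$.

For every $i$, the truncated parts satisfy
\[
\sum_\ell\big(g_\ell(i)-\tilde g_\ell(i)\big)^2\le\sum_{j>s}k(k-1)^{j-1}\rho^{2j}\le\tfrac32\,2^{-s}.
\]
Their total energy in the light blocks is therefore at most
$3\cdot2^{-s}\tr\Sigma_0$. Inequalities \eqref{eq:P} and \eqref{eq:PE} do not use
privacy, so they apply to $\Sigma_0$. Minkowski's inequality now gives
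\[
\sqrt{(1-o(1))n}\le\sqrt{\mathcal E_\theta(\Sigma_0)/\psi}+O\big(\sqrt{2^{-s}n}\big).
\]
Since $s$ is arbitrary, $\mathcal E_\theta(\Sigma_0)\ge(1-o(1))n\psi$. By
\eqref{eq:light}, $V\ge(1-o(1))d\psi/t$. \done

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We return to the original units and let $\Sigma_{ij}=\E[\mathbf Z_i^T\mathbf Z_j]/d$,
so that \eqref{eq:mse} still holds. The law of $\mathcal G_i$ does not depend on
$\mathbf x_i$. Integrating Definition~\ref{def:dp} therefore shows that the server's
whole view is $(\epsilon,\delta)$-DP in $\mathbf x_i$. Fix the other inputs. If the
server can compute $\mathbf x_i+\mathbf Z$ with $\mathbf Z$ data-independent, then
$\E\|\mathbf Z\|^2\ge dv_d$.

\emph{Part (i).}
Let $\mathbf Z_{i,e}$ be the conditional expectation of $\mathbf Z_i$ given the seed
of $e$, and put $\mathbf N_i=\mathbf Z_i-\sum_{e\ni i}\mathbf Z_{i,e}$. Then
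$\mathbf N_i$ has conditional mean zero given any one seed. Two users have at most
one seed in common, and given that seed their variables are independent. Hence the
$\mathbf N_i$ are orthogonal to each other and to all $\mathbf Z_{j,e}$. Terms from
different edges are independent and centered. So $\Sigma$ is a sum of positive
semidefinite blocks, as before.

The server can subtract $\mathbf Z_{j,e}$ whenever $e$ meets $C$, and then take any
linear combination of the honest uploads. This gives
$g^T\Sigma^Cg\ge v_d\,g(i)^2$. Appendix~\ref{app:conv} used only this inequality
and the block structure.

\emph{Part (ii).}
We have $g^T\Sigma g\ge v_d\,g(i)^2$, with $\sigma^2$ in place of $v_d$ in the
Gaussian case. Rescale this constant to $1$, and let $G$ be the graph of the
nonzero off-diagonal entries of $\Sigma$. Equation \eqref{eq:avg} still holds, so
we must prove \eqref{eq:goal}. The case $\theta=0$ is unchanged. Since $\Sigma$
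need not be a sum of positive semidefinite blocks, we choose the $r_e$ to match the
tree exactly on every edge.

Now $\phi=1$. Put $u_i=(N_0-\sum_\ell g_\ell(i)^2)^{1/2}$, so that $D^e_{ii}=u_i^2$
for every $e\ni i$. If $r_e=\rho$, then (F2) gives $D^e_{ij}\le u_iu_j$. If
$r_e=\rho^2$, keeping only the terms $\ell=i$ and $\ell=j$ gives
\begin{align*}
2(u_iu_j-D^e_{ij})&\le D^e_{ii}+D^e_{jj}-2D^e_{ij}
=2(1-\rho)^2A-\sum_\ell\big(g_\ell(i)-g_\ell(j)\big)^2\\
&\le2(1-\rho)-2(1-\rho^2)^2\le0 ,
\end{align*}
because $A\le1/(1-\rho)$ and $\rho\le1/2$. Apply Brouwer's theorem as in
Lemma~\ref{lem:tree}, with $D^e_{ij}-u_iu_j$ in place of $D^e_{ij}$. At a fixed
point, $D^e_{ij}=u_iu_j$ on every edge.

Thus $\sum_\ell g_\ell g_\ell^T+uu^T$ agrees with
$A((1-\rho)^2I+2\rho\one\one^T)$ wherever $\Sigma$ is nonzero. Since
$u^T\Sigma u\ge0$,
\[
\sum_\ell g_\ell^T\Sigma g_\ell\le P:=A\big((1-\rho)^2\tr\Sigma+2\rho R\big).
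\]
The coefficient comparison behind \eqref{eq:PE} is now the identity
$P+n\tau^2R=N\mathcal E_\theta(\Sigma)$.

Let $\bar g=n^{-1}\sum_\ell g_\ell$, whose entries are at most $\mu/n$. Apply the
privacy inequality to $g_\ell-\bar g+\tau\one$ at user $\ell$, and sum over $\ell$.
The cross terms vanish, and centering does not increase the total energy. For
large $n$ we obtain
\[
n(1+\tau-\mu/n)^2\le P+n\tau^2R=N\mathcal E_\theta(\Sigma).
\]
With \eqref{eq:pole}, this proves \eqref{eq:goal}. \done

\end{document}
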